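# Model Reference Adaptive State Tracking with the Fewest Sensors for Matched Non-Square Multivariable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which measurements allow the full state of an uncertain plant to track the state of a reference model. The plants are linear and time-invariant, have $m$ independent inputs, and satisfy the exact matching conditions. Only an output $y=Cx_p$, with $C$ known, is measured. We give a necessary and sufficient condition for asymptotic state tracking on a polytope, or on an open set, of such plants. An open set requires exactly $m-\lfloor (n_c-m)/\kappa\rfloor$ suitably chosen scalar sensors, where $n_c$ and $\kappa$ are the controllable dimension and the controllability index of the reference model. There may therefore be fewer sensors than inputs, and unstable zeros are allowed. Sufficiency is proved with a scheme that applies finitely many step tests and assumes no persistence of excitation. It keeps all signals bounded under any bounded noise, and the tracking error decays exponentially in the absence of noise.

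## I. Introduction

Model reference adaptive control (MRAC) for state tracking is classically based on state feedback and exact matching [2]. Blending several fixed models has been proposed to improve the performance of adaptive controllers [3]–[5]. Lovi, Fidan and Nielsen [1] developed a blending scheme for multi-input plants. Their main result [1, Theorem 3] gives bounded signals and asymptotic state tracking. Besides matching, it assumes a measured state, a persistently exciting (PE) regressor, and a known polytope of models with full-rank input matrices.

The requirements on excitation and prior knowledge have been weakened elsewhere. Finite excitation suffices when the input matrix is unknown [6]. Data informativity characterizes convergence of the gains in discrete time [7], and it has been used to treat process noise in continuous time [8]. These results measure the whole state. Designs with fewer measurements include closed-loop reference models [9], [10], partial-state feedback for output tracking [11], and $\mathcal L_1$ output feedback [12]. They use at least as many outputs as inputs and assume stable zeros.

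Here we keep the plant, the reference model, the matching conditions and the objective of [1], and we replace the measured state by an arbitrary known linear output. The result of [1] is extended in the following ways.

1. Full state measurement is replaced by a condition that is necessary for every causal deterministic controller and sufficient for the one constructed here (Theorem 1 and Corollary 1).
2. No PE is assumed, and the polytope is optional. Convergence is exponential without noise, and signals remain bounded under bounded noise of unknown size.
3. We find the least number of sensors for an open set of plants, and the largest dimension of a polytope that $p$ sensors can handle (Corollary 1).
4. For open sets of plants, we determine when the controller must deliberately perturb the plant (Proposition 4).

We are not aware of earlier versions of the sensing condition or of the two counts. Our controller differs from the gradient scheme of [1], since it applies step tests and restarts finitely many times.

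Several tools are borrowed. Our condition is a form of structural identifiability [13], and the identifier uses iterated integrals as in [18]. Growing thresholds come from switching adaptive control [19], and large test inputs are used against bounded noise in [20]. The control law has the closed-loop reference model form of [9], [10].

Section II formulates the problem, and Section III characterizes the admissible sensors and corner models. Section IV presents the identifier. Section V contains the controller and the main theorem. Examples and conclusions follow in Sections VI and VII.

*Notation.* We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\infty$ for the supremum norm of a signal, and $a_+=\max(a,0)$. The unit vectors are $\mathbf e_j$, and $\partial=d/dt$. Polynomials have real coefficients, and the norm of a list of polynomials is the 2-norm of all its coefficients. A property holds for *generic* $C$ if it holds outside the zero set of a nonzero polynomial in the entries of $C$.

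## II. Problem Formulation

The plant and the reference model are

$$\dot x_p=A_px_p+B_pu+d,\qquad y=Cx_p+\nu, \tag{1}$$

$$\dot x_r=A_rx_r+B_rr, \tag{2}$$

with $x_p,x_r\in\mathbb R^n$, $u,r\in\mathbb R^m$, and $y\in\mathbb R^p$, $p\ge1$. The matrix $\Theta_p=[A_p\ \ B_p]$ and the state $x_p(0)$ are unknown. The matrices $A_r$, $B_r$ and $C$ are known, and $A_r$ is Hurwitz. The signals $r$, $d$ and $\nu$ are bounded and piecewise continuous, with no known bounds. We set

$$e=x_p-x_r,\qquad \delta=\|d\|_\infty+\|\nu\|_\infty .$$

**Assumption 1.** The matrix $B_r$ has full column rank, and there are gains $K^*,L^*$ with $A_p+B_pK^*=A_r$ and $B_pL^*=B_r$. △

This is the matching assumption of [1], with the convention $\operatorname{Im}B_p=\operatorname{Im}B_r$ adopted there. It says that $\Theta_p$ belongs to

$$\mathcal M=\{[A_r+B_r\Psi\ \ \ B_r\Lambda]:\ \Psi\in\mathbb R^{m\times n},\ \Lambda\in\mathbb R^{m\times m},\ \det\Lambda\ne0\}. \tag{3}$$

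The matching gains of a plant in $\mathcal M$ are $K=-\Lambda^{-1}\Psi$ and $L=\Lambda^{-1}$. The set $\mathcal M$ is open in an affine space of dimension $m(n+m)$. Open sets and neighborhoods of plants are understood relative to $\mathcal M$.

**Assumption 2.** The plant lies in a known set $\mathcal P$, which is either $\mathcal M$ itself or a polytope $\operatorname{conv}\{\Theta_1,\dots,\Theta_N\}\subset\mathcal M$. △

A *controller* is a causal deterministic map from $(y,r,x_r)$ to $u$. It *solves the tracking problem on a set of plants* if the following holds when $\delta=0$. For each plant in the set, all initial states and every $r$, the loop has a unique solution on $[0,\infty)$, all signals are bounded, and $e(t)\to0$.

**Remark 1.** The setting of [1], after its corner selection step, is the polytopic case with $C=I$ and $\delta=0$. The choice $\mathcal P=\mathcal M$ means that nothing is known beyond Assumption 1. △

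## III. Sensor and Corner Model Selection

### A. A Polynomial Description of the Matched Plants

Let $\mathcal R$ be the controllable subspace of $(A_r,B_r)$, and let the columns of $V\in\mathbb R^{n\times n_c}$ be an orthonormal basis of it. Let $\kappa_1,\dots,\kappa_m\ge1$ be the controllability indices, so that $\sum_j\kappa_j=n_c$, and put $\kappa=\max_j\kappa_j$.

We use the structure theorem for controllable pairs [14, Ch. 6]. It provides a basis $\{b_{ji}:1\le j\le m,\ 0\le i<\kappa_j\}$ of $\mathcal R$ such that the matrix $S(s)$ with columns $\sum_i b_{ji}s^i$ satisfies

$$(sI-A_r)S(s)=B_rD_r(s). \tag{4}$$

Here $D_r$ is an $m\times m$ polynomial matrix. Its column $j$ has degree $\kappa_j$, and the leading coefficients of its columns form an invertible matrix.

For $\Theta=[A\ \ B]\in\mathcal M$ with matching gains $(K,L)$, define

$$D_\Theta=LD_r+KS,\qquad P_\Theta=C(sI-A)^{-1}B,\qquad Z=CS .$$

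The matching equations and (4) give

$$(sI-A)S=BD_\Theta,\qquad P_\Theta D_\Theta=Z. \tag{5}$$

Thus all matched plants share the known numerator $Z$. Let $\mathcal D$ be the space of $m\times m$ polynomial matrices whose column $j$ has degree at most $\kappa_j$. We record four facts.

- **(F1)** $S(s_0)$ is injective for every $s_0\in\mathbb C$. As $C$ varies, $Z$ ranges over all $p\times m$ polynomial matrices whose column $j$ has degree less than $\kappa_j$. Both claims follow from the independence of the $b_{ji}$.
- **(F2)** Each $D\in\mathcal D$ is uniquely of the form $LD_r+KS$ with $K=KVV^\top$. Indeed, the top coefficients determine $L$, and the others determine the vectors $Kb_{ji}$. Hence $D_\Theta$ and $(\Psi V,\Lambda)$ are smooth functions of each other.
- **(F3)** The leading column coefficients of $D_\Theta$ form an invertible matrix. Hence $D_\Theta$ is nonsingular, and $\deg(D_\Theta\xi)=\max_j(\kappa_j+\deg\xi_j)$ for polynomial vectors $\xi\neq0$.
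- **(F4)** The subspace $\mathcal R$ is $A$-invariant, and $A$ and $A_r$ induce the same Hurwitz map on $\mathbb R^n/\mathcal R$. This holds because $\operatorname{Im}(A-A_r)\subset\mathcal R$.

For an integer $q\ge1$, define

$$\mathcal X_q=\{\xi\in\mathbb R[s]^m:\deg\xi_j\le q-\kappa_j\ \text{for all } j\},$$

$$\mathcal V_q(\Theta)=\{v\in\mathbb R[s]^m:\deg v\le q,\ P_\Theta v=0\},$$

$$\ell(q)=\dim\mathcal X_q=\sum_j(q-\kappa_j+1)_+,\qquad z(q)=\dim\{\xi\in\mathcal X_q:Z\xi=0\}.$$

The number $z(q)$ is the nullity of a known matrix of size $pq\times\ell(q)$. We call $\Theta$ *observable on $\mathcal R$* if $(CV,V^\top AV)$ is observable.

**Lemma 1.** *For every $\Theta\in\mathcal M$, $\dim\mathcal V_q(\Theta)\ge z(q)$. Equality holds if $\Theta$ is observable on $\mathcal R$. If $Z\ne0$, such plants form an open dense subset of $\mathcal M$.*

*Proof.* By (5) and (F3), the map $\xi\mapsto D_\Theta\xi$ sends $\{\xi\in\mathcal X_q:Z\xi=0\}$ injectively into $\mathcal V_q(\Theta)$.

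Suppose that $\Theta$ is observable on $\mathcal R$, and let $v\in\mathcal V_q(\Theta)$. The rational vector $\xi=D_\Theta^{-1}v$ satisfies $Z\xi=0$. If it had a pole at $s_0$, its leading Laurent coefficient $\xi_0\neq0$ would satisfy $D_\Theta(s_0)\xi_0=0$ and $Z(s_0)\xi_0=0$. By (5) and (F1), $S(s_0)\xi_0$ would then be an unobservable eigenvector of $A$ restricted to $\mathcal R$. Hence $\xi$ is polynomial, and (F3) gives $\xi\in\mathcal X_q$. This proves equality.

Observability on $\mathcal R$ is the nonvanishing of a polynomial in $\Psi$, so it remains to find one such plant. Work on $\mathcal R$, and take $0\ne b\in\operatorname{Im}B_r$. By Heymann's lemma [15, Lemma 2.2], some $\Psi$ makes $(A_r+B_r\Psi,b)$ controllable. The transfer function from $b$ to a nonzero row of $CV$ is then nonzero. Further feedback through $b$ preserves its numerator and assigns its denominator, of degree $n_c$, arbitrarily. Choosing the two coprime gives observability. ∎

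### B. A Necessary Condition for Tracking

We call $\Theta=[A\ \ B]$ *resolvable in* a set $\mathcal U\subset\mathcal M$ containing it if $(C,A)$ is detectable and

$$\Theta'\in\mathcal U,\quad P_{\Theta'}=P_\Theta\quad\Longrightarrow\quad D_{\Theta'}=D_\Theta .$$

**Proposition 1.** *If some controller solves the tracking problem on $\mathcal U\subset\mathcal M$, then every plant of $\mathcal U$ is resolvable in $\mathcal U$.*

*Proof.* Two initial states that differ by an unobservable vector produce the same $u$ and $y$. Both trajectories approach $x_r$, so their difference tends to zero. This is detectability.

Now let $\Theta,\Theta'\in\mathcal U$ satisfy $P_{\Theta'}=P_\Theta$. For $\omega>0$ and $\xi_0\in\mathbb C^m$, equation (4) shows that

$$r=\operatorname{Re}\big(D_r(\mathrm i\omega)\xi_0e^{\mathrm i\omega t}\big),\qquad x_r=\operatorname{Re}\big(S(\mathrm i\omega)\xi_0e^{\mathrm i\omega t}\big) \tag{6}$$

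solve (2). Start both plants at zero. The two loops then have the same input $u$.

Write $\langle f\rangle=\lim_{T\to\infty}\frac2T\int_0^Tf(t)e^{-\mathrm i\omega t}dt$. The state $x$ of $\Theta$ is bounded and approaches $x_r$. Therefore $\langle x\rangle=S(\mathrm i\omega)\xi_0$, and integration by parts gives $\langle\dot x\rangle=\mathrm i\omega\langle x\rangle$. The plant equation implies

$$u=Kx+LB_r^\dagger(\dot x-A_rx),$$

where $B_r^\dagger$ is a left inverse of $B_r$. Hence $\langle u\rangle=D_\Theta(\mathrm i\omega)\xi_0$. In the same way, $\langle u\rangle=D_{\Theta'}(\mathrm i\omega)\xi_0$. Since $\omega$ and $\xi_0$ are arbitrary, $D_\Theta=D_{\Theta'}$. ∎

For open sets, resolvability reduces to detectability and a rank test. Define

$$\mathcal G=\{[A\ \ B]=\Theta\in\mathcal M:\ (C,A)\text{ is detectable and }\mathcal V_\kappa(\Theta)=\{0\}\}. \tag{7}$$

The second requirement says that the transfer matrix has no nonzero polynomial null vector of degree at most $\kappa$.

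**Proposition 2.**

*(i) A plant in $\mathcal G$ is resolvable in $\mathcal M$. A plant in $\mathcal M\setminus\mathcal G$ is resolvable in none of its neighborhoods.*

*(ii) If $z(\kappa)>0$, then $\mathcal G$ is empty. If $z(\kappa)=0$, then $\mathcal G$ contains the open dense set of plants that are observable on $\mathcal R$.*

*(iii) If $Z$ has rank $m$ over the rational functions, then $\mathcal G$ consists of all detectable plants of $\mathcal M$. In particular, $\mathcal G=\mathcal M$ when $C=I$.*

*Proof.* (i) If $P_{\Theta'}=P_\Theta$, then (5) gives $P_\Theta(D_{\Theta'}-D_\Theta)=0$. Each column of the difference thus lies in $\mathcal V_\kappa(\Theta)$, which proves the first claim.

For the second, an undetectable plant is not resolvable by definition. Otherwise take $0\ne v\in\mathcal V_\kappa(\Theta)$ and an index $j$ with $\kappa_j=\kappa$, so that $v\mathbf e_j^\top\in\mathcal D$. By (F2), for small $\theta\neq0$ there is a plant $\Theta'$ with $D_{\Theta'}=D_\Theta+\theta v\mathbf e_j^\top$, and $\Theta'\to\Theta$ as $\theta\to0$. Since $P_\Theta D_{\Theta'}=Z$, we have $P_{\Theta'}=P_\Theta$.

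(ii) This follows from Lemma 1, because $z(\kappa)=0$ implies $Z\neq0$.

(iii) In this case $P_\Theta=ZD_\Theta^{-1}$ has no nonzero null vector. ∎

### C. Counting Sensors and Corner Models

The next lemma is a maximal rank statement of the kind proved by Fröberg for forms in two variables [17]. We give a direct proof, which adapts McNaughton's wrap-around scheduling rule [16].

**Lemma 2.** *For each $q\ge1$, $z(q)\ge(\ell(q)-pq)_+$, with equality for generic $C$.*

*Proof.* The matrix $Z$ maps $\mathcal X_q$ into the $pq$-dimensional space spanned by the monomials $s^b\mathbf e_i$, where $1\le i\le p$ and $0\le b<q$. This gives the inequality. Maximal rank is generic as soon as it occurs once. By (F1), it therefore suffices to construct one admissible $Z$ of rank $\min(\ell(q),pq)$ on $\mathcal X_q$.

Call these monomials *slots*, and order them first by the row $i$ and then by $b$. Give each column $j$ with $\kappa_j\le q$, in turn, a block of $\ell_j=q-\kappa_j+1\le q$ consecutive slots. Stop when the columns or the slots run out. Define the column $Z_j$ as follows.

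- If the block fits in row $i$ and starts at $s^b\mathbf e_i$, put $Z_j=s^b\mathbf e_i$.
- If only $a$ slots remain in row $i$, with $0<a<\ell_j$, the block continues in row $i+1$. Put $Z_j=s^{q-\ell_j}\mathbf e_i+\mathbf e_{i+1}$, where $\mathbf e_{p+1}=0$.
- If the column receives no slots, put $Z_j=0$.

In each case $\deg Z_j\le q-\ell_j=\kappa_j-1$, as required.

The vectors $s^tZ_j$, $0\le t<\ell_j$, belong to $Z\mathcal X_q$. Assign to each a slot of its block that lies in its support. In the first case this is the vector itself. In the second case it is $s^{q-\ell_j+t}\mathbf e_i$ for $t\ge\ell_j-a$, and $s^t\mathbf e_{i+1}$ otherwise. Discard the vectors for which no such slot exists. There remain $\min(\ell(q),pq)$ vectors with distinct assigned slots.

Each remaining vector is a single slot or a sum of two slots in adjacent rows. Regard the sums as edges of a graph on the slots. At most one block crosses from row $i$ to row $i+1$, so a slot has at most one edge to each adjacent row. The components of the graph are therefore paths.

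A path with $v$ slots has $v-1$ edges. It carries at most $v$ of our vectors, because the assigned slots are distinct. Hence it carries at most one single-slot vector. The edges of a path are linearly independent. The functional that alternates between $1$ and $-1$ along the path annihilates all of them, but no single slot. All the remaining vectors are thus independent. ∎

Define

$$p^*=m-\Big\lfloor\frac{n_c-m}{\kappa}\Big\rfloor,\qquad g(p)=\sum_{j=1}^m\big(\ell(\kappa_j)-p\kappa_j\big)_+ . \tag{8}$$

**Proposition 3.**

*(i) If $p<p^*$, then $\mathcal G$ is empty for every $C\in\mathbb R^{p\times n}$. If $p\ge p^*$, then $\mathcal G$ contains an open dense subset of $\mathcal M$ for generic $C$.*

*(ii) A polytope in $\mathcal M$, all of whose plants are resolvable in it, has dimension at most $m(n+m)-g(p)$. For generic $C$, some such polytope attains this dimension.*

*Proof.* (i) We have $\ell(\kappa)=m(\kappa+1)-n_c$, so $\ell(\kappa)\le p\kappa$ is equivalent to $p\ge p^*$. Apply Lemma 2 and Proposition 2(ii).

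(ii) Identify $P_\Theta$ with its first $2n$ Markov parameters, which determine it. The differential of $D\mapsto ZD^{-1}$ at $D_\Theta$ is

$$\Delta\mapsto-P_\Theta\Delta D_\Theta^{-1},\qquad\Delta\in\mathcal D .$$

Its values are strictly proper and have McMillan degree at most $2n$. They therefore vanish exactly when their first $2n$ Markov parameters do. By Lemmas 1 and 2, the kernel has dimension

$$\sum_j\dim\mathcal V_{\kappa_j}(\Theta)\ge g(p). \tag{9}$$

Since $\dim\mathcal D=m(n_c+m)$, the map $\Theta\mapsto P_\Theta$ has rank at most $m(n_c+m)-g(p)$ everywhere.

Restrict this map to the relative interior of a polytope of dimension greater than $m(n+m)-g(p)$. Apply the constant rank theorem at a point where the restriction has maximal rank. It gives a submanifold of dimension greater than $m(n-n_c)$ on which $P_\Theta$ is constant. By (F2), the level sets of $D_\Theta$ are affine of dimension $m(n-n_c)$. Hence $D_\Theta$ is not constant on this submanifold, and resolvability fails.

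For generic $C$, equality holds in (9) at a plant that is observable on $\mathcal R$. In the coordinates $(\Psi V,\Lambda)$, choose an affine subspace through this plant that is complementary to the kernel of the differential. On it, $P_\Theta$ is an immersion near the plant, and so is locally injective. Add the $m(n-n_c)$ directions of $\Psi$ that leave $\Psi V$ unchanged. The resulting affine space has dimension $m(n+m)-g(p)$.

Take a sufficiently small full-dimensional simplex in this space around the chosen plant. On it, $P_\Theta$ determines $D_\Theta$. Its plants are observable on $\mathcal R$, and hence detectable by (F4). ∎

## IV. Online Parameter Identification

From now on we write $P=P_{\Theta_p}$ and $D=D_{\Theta_p}$. The letter $c$ denotes positive constants that depend only on $\Theta_p$, $A_r$, $B_r$, $C$, $\mathcal P$ and the chosen bases.

### A. Identifier Design

The scheme runs in stages $k=1,2,\dots$, which start at times $t_k$ with $t_1=0$. Put $a_k=k!$ and $h=m+1$. Stage $k$ begins with the test

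$$u(t_k+t)=a_ku^\circ(t),\qquad u^\circ_j(t)=\begin{cases}0,&t<j,\\1,&t\ge j,\end{cases}\qquad 0\le t<h. \tag{10}$$

Let $\bar y(t)=y(t_k+t)/a_k$ and $(\mathcal If)(t)=\int_0^tf$. Let $\Pi$ be the orthogonal projection of $L^2([0,h];\mathbb R^p)$ onto the orthogonal complement of the polynomials of degree less than $n$. For a scalar polynomial $\alpha=\sum_i\alpha_is^i$ and a $p\times m$ polynomial matrix $\beta=\sum_i\beta_is^i$, both of degree at most $n$, define

$$R(\alpha,\beta;\bar y)=\Pi\sum_{i=0}^n\mathcal I^{\,n-i}(\alpha_i\bar y-\beta_iu^\circ).$$

This residual vanishes exactly when $\alpha(\partial)\bar y=\beta(\partial)u^\circ$ on $(0,h)$ in the sense of distributions. At time $t_k+h$, with any fixed rule for ties, compute

$$(\hat\alpha,\hat\beta)\in\arg\min_{\|(\alpha,\beta)\|=1}\|R(\alpha,\beta;\bar y)\|_{L^2}, \tag{11}$$

$$\hat D\in\arg\min_{D'\in\mathcal K}\|\hat\beta D'-\hat\alpha Z\|. \tag{12}$$

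Step (11) is a symmetric eigenvalue problem. If $\mathcal P=\mathcal M$, we take $\mathcal K=\mathcal D$, and (12) is linear least squares. If $\mathcal P$ is a polytope, we take the compact set $\mathcal K=\{D_\Theta:\Theta\in\mathcal P\}$. Then (12) selects the weights of a blended model $\sum_iw_i\Theta_i$, and it need not be convex in these weights.

### B. Accuracy of the Identification Process

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $\Theta_p$ be resolvable in $\mathcal P$. There are $\varepsilon_0>0$ and a nondecreasing function $\eta$ on $[0,\varepsilon_0]$, with $\eta(0)=\eta(0^+)=0$, such that*

$$\varepsilon:=\delta/a_k\le\varepsilon_0\quad\Longrightarrow\quad\|\hat D-D\|\le\eta(\varepsilon).$$

*They do not depend on $k$ or on $x_p(t_k)$. If $\Theta_p\in\mathcal G$, one can take $\eta(\varepsilon)=c\varepsilon$.*

*Proof.* Write

$$\bar y=Ce^{A_pt}x_0+y^\circ+\tilde y,\qquad x_0=x_p(t_k)/a_k,$$

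where $y^\circ$ is the zero-state response to $u^\circ$ and $\|\tilde y(t)\|\le c\varepsilon$ on $[0,h]$. Consider the linear map

$$\mathcal L(\alpha,\beta,\zeta)=R(\alpha,\beta;y^\circ)+\Pi\,\mathcal I^{\,n}(Ce^{A_pt}\zeta),\qquad\zeta\in\mathbb R^n .$$

It has a finite-dimensional domain and does not depend on $k$. Functions with equal $n$th derivatives have the same image under $\Pi$. Hence, whenever $\|(\alpha,\beta)\|=1$,

$$\|R(\alpha,\beta;\bar y)-\mathcal L(\alpha,\beta,\alpha(A_p)x_0)\|_{L^2}\le c\varepsilon. \tag{13}$$

We first show that $\mathcal L(\alpha,\beta,\zeta)=0$ implies $\beta=\alpha P$. Differentiating $n$ times gives

$$\sum_{j=1}^m\gamma_j(t-j)+Ce^{A_pt}\zeta=0\quad\text{on }(0,m+1),$$

where $\gamma_j$ is the causal distribution with Laplace transform $(\alpha P-\beta)\mathbf e_j/s$. Each $\gamma_j$ is analytic on $(0,\infty)$. On $(0,1)$ only the last term is present, so that term vanishes identically. The equation on $(0,2)$ then shows that $\gamma_1$ vanishes on $(-1,1)$, and hence everywhere. Repeating the argument gives $\gamma_j=0$ for all $j$, as claimed.

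Let $\chi$ be the characteristic polynomial of $A_p$. Then $\chi(A_p)=0$ and $\mathcal L(\chi,\chi P,0)=0$. By (13), the minimum in (11) is at most $c\varepsilon$, and therefore

$$\|\mathcal L(\hat\alpha,\hat\beta,\hat\alpha(A_p)x_0)\|_{L^2}\le c\varepsilon .$$

The map $\mathcal L$ is bounded below on the orthogonal complement of its kernel. Consequently there is a pair $(\alpha,\beta)$ with

$$\beta=\alpha P,\qquad\|(\hat\alpha,\hat\beta)-(\alpha,\beta)\|\le c\varepsilon. \tag{14}$$

By (5), $\beta D=\alpha Z$. Since $D\in\mathcal K$, we obtain

$$\|\hat\beta\hat D-\hat\alpha Z\|\le\|\hat\beta D-\hat\alpha Z\|\le c\varepsilon. \tag{15}$$

Suppose that $\Theta_p\in\mathcal G$. By Proposition 2(i), this covers the case $\mathcal P=\mathcal M$. The pairs with $\beta=\alpha P$ and $1/2\le\|(\alpha,\beta)\|\le2$ form a compact set on which $\alpha\ne0$. By (7), the map $\Delta\mapsto\beta\Delta$ is injective on $\mathcal D$ for each of them, and so it is uniformly bounded below. By (14), the same holds for $\hat\beta$ when $\varepsilon$ is small. Now (15) gives $\|\hat\beta(\hat D-D)\|\le c\varepsilon$, and hence $\|\hat D-D\|\le c\varepsilon$.

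Suppose finally that $\mathcal P$ is a polytope. Let $\eta(\varepsilon)$ be the supremum of $\|\hat D-D\|$ over all tests with $\delta/a_k\le\varepsilon$. Take any sequence of tests with $\delta/a_k\to0$, allowing the value zero. Along a subsequence, $(\hat\alpha,\hat\beta,\hat D)$ converges to some $(\alpha,\beta,D_{\Theta'})$ with $\Theta'\in\mathcal P$. By (14) and (15), we have $\beta=\alpha P$, $\alpha\ne0$ and $PD_{\Theta'}=Z$. Thus $P_{\Theta'}=P$, and resolvability gives $D_{\Theta'}=D$. This proves $\eta(0)=\eta(0^+)=0$. ∎

## V. Model Reference Adaptive Control by Output Feedback

### A. Control Design

Use (F2) to write $\hat D=\hat LD_r+\hat KS$ with $\hat K=\hat KVV^\top$. Call the estimate *admissible* if $\hat L$ is invertible and the pair

$$C_c=CV,\qquad\hat A_c=V^\top(A_r-B_r\hat L^{-1}\hat K)V$$

is detectable. If the estimate is not admissible, set $t_{k+1}=t_k+h$. Otherwise let $X$ be the stabilizing solution of

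$$\hat A_cX+X\hat A_c^\top-XC_c^\top C_cX+I=0,$$

and put $\hat G=VXC_c^\top$. This solution exists for every detectable pair and depends continuously on the pair. From time $t_k+h$, apply

$$\dot{\hat x}=A_r\hat x+B_rr+\hat G(y-C\hat x),\qquad\hat x(t_k+h)=0,\qquad u=\hat K\hat x+\hat Lr. \tag{16}$$

The next stage starts at

$$t_{k+1}=\inf\{t\ge t_k+h:\ \|r(t)\|>a_k\ \text{ or }\ \|y(t)\|+\|u(t)\|+\|\hat x(t)\|>a_{k+1}\}, \tag{17}$$

where the signals are those generated by (16), and $\inf\emptyset=\infty$. Every stage lasts at least $h$ and has piecewise linear dynamics. The loop therefore has a unique solution on $[0,\infty)$.

### B. Stability Analysis of the Closed Loop

We can now state the main theorem.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Theta_p$ be resolvable in $\mathcal P$. This is the case, in particular, if $\Theta_p\in\mathcal G$. For all initial states and all bounded, piecewise continuous $r$, $d$ and $\nu$, the scheme (10)–(12), (16), (17) has the following properties.*

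*(i) There are finitely many stages, and all closed-loop signals are bounded.*

*(ii) If $\delta=0$, every test returns $\hat K=K^*VV^\top$ and $\hat L=L^*$, and $\|e(t)\|\le Me^{-\lambda t}$ for all $t\geq 0$. The constant $M$ may depend on $r$ and the initial states, but the rate $\lambda>0$ does not.*

*(iii) In general,*

$$\limsup_{t\to\infty}\|e(t)\|\le c\,\delta\log(2+\delta)+\mu(\delta)\|r\|_\infty, \tag{18}$$

*where $\mu(0)=\mu(0^+)=0$. The constant $c$ and the function $\mu$ depend only on the plant and the design data. If $\Theta_p\in\mathcal G$, then $\mu\equiv0$.*

*Proof.* *Step 1: bounds for every stage.* During a test,

$$\|x_p(t)\|\le c(\|x_p(t_k)\|+a_k+\delta). \tag{19}$$

By detectability there is a matrix $G$ such that $A_p-GC$ is Hurwitz. Write (1) as

$$\dot x_p=(A_p-GC)x_p+B_pu+G(y-\nu)+d .$$

By (17), there is $\lambda_0>0$ such that, between the end of the test and the end of the stage,

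$$\|x_p(t)\|\le c\big(e^{-\lambda_0(t-t_k-h)}\|x_p(t_k+h)\|+a_{k+1}+\delta\big). \tag{20}$$

Put $\sigma_k=\|x_p(t_k)\|/a_k$. Then (19) and (20) give

$$\sigma_{k+1}\le c\Big(\frac{\sigma_k}{k+1}+1+\delta\Big),$$

so the sequence $\sigma_k$ is bounded.

*Step 2: stages with an accurate estimate.* Put $\tilde x=x_p-\hat x$, $\tilde K=\hat K-K^*VV^\top$ and $\tilde L=\hat L-L^*$. The ranges of $B_r$ and $\hat G$ lie in $\mathcal R$, so $\hat x(t)\in\mathcal R$. Hence $(\hat K-K^*)\hat x=\tilde K\hat x$, and Assumption 1 gives

$$\begin{aligned}\dot{\tilde x}&=(A_p-\hat GC)\tilde x+B_p\tilde K\hat x+B_p\tilde Lr+d-\hat G\nu,\\ \dot{\hat x}&=\hat GC\tilde x+A_r\hat x+B_rr+\hat G\nu .\end{aligned} \tag{21}$$

Suppose first that $\hat D=D$. Then $\tilde K=0$, $\tilde L=0$ and $\hat A_c=V^\top A_pV$, so the estimate is admissible. The matrix $A_p-\hat GC$ is Hurwitz on $\mathcal R$ by construction, and on $\mathbb R^n/\mathcal R$ by (F4). The state matrix of (21) is then block triangular and Hurwitz.

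Admissibility and exponential stability persist under small perturbations. We may therefore decrease $\varepsilon_0$ in Lemma 3 so that the following holds whenever $\delta/a_k\le\varepsilon_0$. The estimate is admissible, the gains are bounded by $c$, and both $A_p-\hat GC$ and the state matrix of (21) are exponentially stable with uniform constants. Call such a stage *accurate*.

*Step 3: proof of (i).* Suppose that there are infinitely many stages. For large $k$, stage $k$ is accurate and $\|r\|_\infty\le a_k$. By (19) and (21), the law (16) of that stage then guarantees

$$\|y(t)\|+\|u(t)\|+\|\hat x(t)\|\le c(\sigma_k+1)a_k\qquad\text{for all }t\ge t_k+h .$$

For large $k$ the right-hand side is less than $(k+1)a_k=a_{k+1}$. Thus $t_{k+1}=\infty$, a contradiction. In the last stage, (17) bounds $y$, $u$ and $\hat x$, and (20) bounds $x_p$.

*Step 4: proof of (ii).* If $\delta=0$, Lemma 3 gives $\hat D=D$ in every stage. In the last stage, $\dot{\tilde x}=(A_p-\hat GC)\tilde x$. Moreover, for any $\delta$,

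$$\partial(\hat x-x_r)=A_r(\hat x-x_r)+\hat G(C\tilde x+\nu),\qquad e=\tilde x+(\hat x-x_r). \tag{22}$$

Hence $e$ decays at a rate determined by $A_r$ and $A_p-\hat GC$.

*Step 5: proof of (iii).* Let $k$ be the last stage, and put $\varepsilon=\delta/a_k$. After its test, $\|r(t)\|\le\bar r:=\min(\|r\|_\infty,a_k)$.

If the stage is accurate, (21) gives $\limsup\|\hat x\|\le c(\bar r+\delta)$. The first equation of (21), Lemma 3 and (22) then give

$$\limsup\|e\|\le c\big(\eta(\varepsilon)(\bar r+\delta)+\delta\big)\le c\delta+c\,\eta(\varepsilon)\bar r .$$

For $\Theta_p\in\mathcal G$ we have $\eta(\varepsilon)\bar r\le c\varepsilon a_k=c\delta$. Otherwise, (18) holds with $\mu(\delta)=c\,\eta(\min(\delta,\varepsilon_0))$.

If the stage is not accurate, then $2^{k-1}\le a_k<\delta/\varepsilon_0$, so $k+1\le c\log(2+\delta)$. From (20) and (2),

$$\limsup\big(\|x_p\|+\|x_r\|\big)\le c(a_{k+1}+\delta)\le c\,\delta\log(2+\delta).$$

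This proves (18). ∎

**Corollary 1.** *Let $B_r$ have full column rank, and let $p^*$ and $g$ be given by (8).*

*(i) The tracking problem is solvable on a polytope in $\mathcal M$ if and only if each of its plants is resolvable in it. It is solvable on an open set $\mathcal U\subset\mathcal M$ if and only if $\mathcal U\subset\mathcal G$.*

*(ii) The least $p$ for which some $C\in\mathbb R^{p\times n}$ makes it solvable on a nonempty open set is $p^*$. For $p\ge p^*$ and generic $C$, one controller solves it on an open dense subset of $\mathcal M$.*

*(iii) Over all $C\in\mathbb R^{p\times n}$, the largest dimension of a polytope in $\mathcal M$ on which it is solvable is $m(n+m)-g(p)$.*

*Proof.* Necessity in (i) follows from Propositions 1 and 2(i). Sufficiency follows from Theorem 1, with $\mathcal P=\mathcal M$ in the open case. Items (ii) and (iii) then follow from Proposition 3. ∎

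**Remark 2.** For $C=I$ we have $\mathcal G=\mathcal M$. The boundedness and tracking conclusions of [1, Theorem 3] are then achieved under Assumption 1 alone. If all the controllability indices are equal, then $p^*=\lceil m^2/n_c\rceil$, so one sensor suffices when $n_c\ge m^2$. △

### C. When a Test Input Is Needed

Call a controller *transparent at* $\Theta_0$ if $e\equiv0$ for every $r$ whenever $\Theta_p=\Theta_0$, $\delta=0$ and $x_p(0)=x_r(0)$. A conventional MRAC that is initialized with the correct gains has this property. Part (ii) below uses the model falsification idea of [21].

**Proposition 4.** *Let $\Theta_0=[A_0\ \ B_0]\in\mathcal M$ be detectable.*

*(i) Suppose that $Z(\mathrm i\omega)$ is not injective for some real $\omega$, as is always the case when $p<m$. Then no controller that solves the tracking problem on a neighborhood of $\Theta_0$ is transparent at $\Theta_0$. Moreover, for each such controller there are plants arbitrarily close to $\Theta_0$, and closed-loop trajectories of them, with $d=0$, $\nu(t)\to0$ and $e(t)\not\to0$.*

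*(ii) Suppose that $Z(\mathrm i\omega)$ is injective for all real $\omega$. Then a controller with no test input, transparent at $\Theta_0$, solves the noise-free tracking problem on the set of all detectable plants of $\mathcal M$.*

*Proof.* (i) Use (6) with $0\ne\xi_0\in\operatorname{Ker}Z(\mathrm i\omega)$, taking $\xi_0$ real if $\omega=0$. Then $x_r$ is periodic and nonzero, and $Cx_r\equiv0$. Let $x$ be the noise-free closed-loop state of $\Theta_0$ with $x(0)=x_r(0)$.

For small $\theta>0$, consider the plant $[A_0\ \ (1+\theta)B_0]\in\mathcal M$ with initial state $(1+\theta)x_r(0)$ and noise $\nu=-\theta C(x-x_r)$. Under the same input, its state is $(1+\theta)x$ and its measured output is $Cx$. This is therefore a closed-loop trajectory. Along it $\nu\to0$, while

$$e=(1+\theta)(x-x_r)+\theta x_r\not\to0 .$$

If the controller were transparent, we would have $\nu\equiv0$. This would contradict tracking on the neighborhood.

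(ii) Start with the model $\Theta_0$ and with $\hat x(0)=x_r(0)$. Apply the observer and control law in (16), without resets. Use the matching gains of the current model $[A\ \ B]$ and any $\hat G$ that makes $A-\hat GC$ Hurwitz. At each integer time $k\ge1$, keep the model if it reproduces $(u,y)$ on $[0,k]$ from some initial state. Otherwise replace it by a detectable model in $\mathcal M$ that does. The true plant is always one such model. This controller is transparent at $\Theta_0$.

Let $\mathcal Z_k$ be the space of pairs $(\alpha,\beta)$ of polynomial row vectors, of degree at most $n$, such that $\alpha(\partial)y=\beta(\partial)u$ on $(0,k)$ as distributions. We claim that a model $\Theta$ reproduces the record on $[0,k]$ if and only if

$$(\alpha,\alpha P_\Theta)\in\mathcal Z_k\quad\text{whenever}\quad\sum_{i=0}^n\alpha_iCA^i=0. \tag{23}$$

For these $\alpha$, the product $\alpha P_\Theta$ is polynomial. Condition (23) says that $\alpha(\partial)f=0$, where $f$ is $y$ minus the model's zero-state response. Free responses satisfy these equations. Conversely, the equations include $\chi(\partial)f=0$ for the characteristic polynomial $\chi$ of $A$. They also place $(f(0),\dots,f^{(n-1)}(0))$ in the range of the observability matrix. Hence $f$ is a free response, which proves the claim.

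The spaces $\mathcal Z_k$ are finite-dimensional and decreasing, so they are eventually constant. By (23), some model is eventually kept forever. Its compatible initial states form a decreasing sequence of nonempty affine sets. One trajectory $x'$ of this model therefore reproduces the whole record.

Equations (21) and (22), applied to this model with its exact gains, show that $x'-x_r\to0$ and that $u$, $y$ and $\hat x$ are bounded. Detectability bounds $x_p$. Thus $e$ and $\dot e$ are bounded, and $Ce=C(x'-x_r)\to0$.

By the Arzelà–Ascoli theorem, every sequence of shifts $e(\tau_i+\cdot)$ with $\tau_i\to\infty$ has a subsequence that converges locally uniformly to a bounded function $\bar e$ on $\mathbb R$. Let $Q$ be the orthogonal projection onto $(\operatorname{Im}B_r)^\perp$. Matching gives

$$Q(\partial-A_r)\bar e=0,\qquad C\bar e=0 .$$

Since $A_r$ is Hurwitz, (4) and (F1) show that the kernel of $Q(\mathrm i\omega I-A_r)$ is $\operatorname{Im}S(\mathrm i\omega)$. By hypothesis, $C$ is injective on this space. The symbol of the displayed system is thus injective at every frequency, so the distributional Fourier transform of $\bar e$ vanishes. Hence $\bar e=0$, and $e\to0$. ∎

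By part (i), when $p<m$ no controller can satisfy (18) on a nonempty open set of plants, with bounded signals, if $\delta$ is replaced by the asymptotic size of the noise.

## VI. Examples

**A mechanical system.** Consider

$$M_2\ddot\zeta+M_1\dot\zeta+M_0\zeta=u,\qquad\zeta\in\mathbb R^m,$$

where the three matrices are unknown and $M_2$ is invertible. Take $x_p=(\zeta,\dot\zeta)$ and the reference model $\ddot\zeta_r+2\dot\zeta_r+\zeta_r=r$. Then

$$S=\begin{bmatrix}I\\ sI\end{bmatrix},\qquad D=M_2s^2+M_1s+M_0,\qquad p^*=\lceil m/2\rceil .$$

Let $m=2$ and $y=\zeta_1+\dot\zeta_2$, so that $Z=[1\ \ s]$. The null vectors of $P$ are the rational multiples of $v=D\,[s\ \ {-1}]^\top$, which has degree three. The plant belongs to $\mathcal G$ exactly when the two entries of $v$ are coprime. For every such plant, one scalar measurement makes all four states track, although twelve parameters are unknown.

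The choice of sensor matters. If $y$ is instead a linear combination of the two positions, then $Z$ is a constant row and $z(2)>0$. No controller then succeeds on a nonempty open set of plants.

**Unstable zeros.** For the same plants, the output $y=\dot\zeta-\zeta$ gives $Z=(s-1)I$. Theorem 1 and Proposition 4(ii) apply to every plant with $\det D(1)\ne0$.

**The model of [1, Section VI].** Here $n=n_c=3$, $m=2$, and the controllability indices are $2$ and $1$. Thus $p^*=2$ and $g(1)=1$. Measuring the first two states gives $C(sI-A_r)^{-1}B_r=I/(s+1)$, and the only possible unobservable eigenvalue of a matched plant is $-1$. Hence $\mathcal G=\mathcal M$, and the third state need not be measured. A single sensor can handle some nine-dimensional polytope in the ten-dimensional family $\mathcal M$, and no polytope of larger dimension.

## VII. Conclusions

For plants that satisfy the exact matching conditions, adaptive state tracking is possible precisely when each candidate plant is detectable and its transfer matrix determines its matching gains on the controllable subspace. For open uncertainty sets, the second requirement is a rank test, and it yields the minimal number of sensors. A scheme with finitely many tests achieves exponential tracking without noise and bounded signals with noise. When there are fewer sensors than inputs, some deliberate perturbation of the plant is unavoidable on an open set. We have not bounded the transient uniformly over the plants, and the tests may make it large. Sharper transient estimates and time-varying plants remain to be studied.
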